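# Preservation of poverty dominance by the kernel estimator of the bidimensional poverty index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bidimensional Foster–Greer–Thorbecke index was introduced to rank populations by dominance. Ciss, Dia and Diakhaby estimate it by a Riemann sum of a kernel density estimator, with mesh equal to the bandwidth. We ask for which nonnegative kernels this estimator keeps every dominance ranking. A compactly supported one exists if and only if both aversion parameters are integers. Otherwise, if $\alpha$ is the smallest non-integer parameter, the kernel must put mass at least $(c_\alpha+o(1))t^{-\alpha-1}$ outside $[-t,t]$. The constant $c_\alpha$ is given by the Hurwitz zeta function and is attained. If the poverty lines are restricted to the nodes of the mesh, a compactly supported kernel exists if and only if each parameter is an integer or lies in $[1,3]$ modulo 4. We also find the sharp asymptotic loss of dominance order for kernels with a long bounded support, and we show that no randomized rounding rule on the grid preserves dominance with a smaller tail constant.

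**Résumé.** Nous cherchons les noyaux positifs pour lesquels l'estimateur de Ciss, Dia et Diakhaby conserve la dominance en pauvreté. Un tel noyau à support compact existe si et seulement si les deux paramètres d'aversion sont entiers. Sinon, nous déterminons la queue minimale du noyau, avec sa constante exacte. Lorsque les seuils sont des nœuds du maillage, un noyau à support compact existe si et seulement si chaque paramètre est entier ou appartient à $[1,3]$ modulo 4.

**Key words:** Bidimensional FGT index; Stochastic dominance of real order; Riemann sums; B-splines; Hurwitz zeta function.

**AMS 2010 Mathematics Subject Classification:** 62G05; 60E15; 91B82; 41A29.

## 1. Introduction

Duclos *et al.* (2006) extended the index of Foster *et al.* (1984) to two indicators of well-being. Their aim was to obtain comparisons that do not depend on the poverty lines, in the spirit of Foster and Shorrocks (1988). For a probability law $F$ on $[0,\infty)^2$, poverty lines $z=(z_1,z_2)\in(0,\infty)^2$ and aversions $\boldsymbol\alpha=(\alpha_1,\alpha_2)\in[0,\infty)^2$, the index is

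$$P_F(z,\boldsymbol\alpha)=\int\Big(1-\frac{x}{z_1}\Big)_+^{\alpha_1}\Big(1-\frac{y}{z_2}\Big)_+^{\alpha_2}dF(x,y),$$

where $t_+^0=1_{\{t\ge0\}}$. We say that $F$ *dominates* $G$ at order $\boldsymbol\alpha$, and write $F\succeq_{\boldsymbol\alpha}G$, if $P_F(z,\boldsymbol\alpha)\le P_G(z,\boldsymbol\alpha)$ for all $z$. In one dimension, these are the stochastic orders of real degree that go back to Fishburn (1976).

Given a kernel $K$ and bandwidths $h=(h_1,h_2)$, put

$$P^h_F(z,\boldsymbol\alpha)=\sum_{i=0}^{[z_1/h_1]}\sum_{j=0}^{[z_2/h_2]}\Big(1-\frac{ih_1}{z_1}\Big)^{\alpha_1}\Big(1-\frac{jh_2}{z_2}\Big)^{\alpha_2}\int K\Big(\frac{x}{h_1}-i\Big)K\Big(\frac{y}{h_2}-j\Big)dF(x,y).\tag{1}$$

When $F$ is the empirical law of a sample, this is the estimator of Ciss *et al.* (2014). When $F$ is the population law, it is the expectation of that estimator. The one-dimensional version was introduced by Dia (2008) for $\alpha=0$ and $\alpha\ge1$, and by Ciss *et al.* (2015) for $0<\alpha<1$. Asymptotic normality, adaptive kernels and bias reduction were then considered by Ciss and Diakhaby (2016), Zakaria *et al.* (2018) and Ciss *et al.* (2019).

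These papers concern the accuracy of the estimator, and we use none of their results. Since the index was built for ranking, we ask instead: *does $F\succeq_{\boldsymbol\alpha}G$ imply $P_F^h\le P_G^h$?* If (1) contained an integral in place of the Riemann sum, the answer would be yes for every nonnegative kernel that only moves observations upwards, because convolution preserves dominance. With the Riemann sum, the answer depends on the fractional parts of the aversions and, for lines on the mesh, on their values modulo 4.

At integer orders the solution is essentially classical. It comes from the differentiation rule for B-splines (Schoenberg, 1973), and integer-order dominance on grids was studied by Fishburn and LaValle (1995) and Denuit and Lefèvre (1997). We know of no earlier answer at non-integer orders. The closest work is that of Unser and Blu (2000), whose fractional B-splines of degree $\alpha$ decay like $|x|^{-\alpha-2}$, with an oscillating coefficient of the same Hurwitz type as ours. Those functions change sign, so they do not provide nonnegative kernels.

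We borrow two further ideas. The expansion of a Riemann sum with an algebraic endpoint singularity is due to Navot (1961). Making a signed measure positive by convolution with a wide bump plus a small heavy tail appears in Pomatto *et al.* (2020), who build on Ruzsa and Székely (1988).

Section 2 states the results and Section 3 illustrates them. The proofs are in Section 4, apart from two analytic lemmas that are proved in the Appendix.

## 2. Dominance properties of the estimator

Let $\mathbb N=\{0,1,2,\dots\}$. Except in Theorem 1, a *kernel* is a bounded nonnegative Borel function on $\mathbb R$ with integral one. The *offsets* of $z$ are the fractional parts $\theta_j=\{z_j/h_j\}$.

**Definition.** Let $\boldsymbol\beta\ge\boldsymbol\alpha$ coordinatewise. The kernel $K$ *carries order $\boldsymbol\alpha$ to order $\boldsymbol\beta$* if, for all laws $F,G$ and all $h$ and $z$,

$$F\succeq_{\boldsymbol\alpha}G\quad\Longrightarrow\quad P_F^h(z,\boldsymbol\beta)\le P_G^h(z,\boldsymbol\beta).$$

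It *respects order* $\boldsymbol\alpha$ if this holds with $\boldsymbol\beta=\boldsymbol\alpha$. It respects order $\boldsymbol\alpha$ *on the nodes* if the same is required only when $\theta_1=\theta_2=0$.

For $\alpha>0$, the Hurwitz zeta function is given by Hurwitz's formula (Apostol, 1976, Chapter 12),

$$\zeta(-\alpha,\theta)=\frac{2\Gamma(\alpha+1)}{(2\pi)^{\alpha+1}}\sum_{m\ge1}\frac{\cos\big(2\pi m\theta-\frac{\pi}{2}(\alpha+1)\big)}{m^{\alpha+1}},\tag{2}$$

which we also use at $\theta=0$. Define

$$c_\alpha(\theta)=-\frac{\sin\pi\alpha}{\pi}\,\zeta(-\alpha,\theta),\qquad c_\alpha=\max_{\theta}c_\alpha(\theta),$$

and $c_0=0$. Then $c_\alpha=0$ for $\alpha\in\mathbb N$. For $\alpha\notin\mathbb N$ we have $c_\alpha>0$, since $c_\alpha(\cdot)$ is a nonzero continuous periodic function with mean zero.

### 2.1. Reversal of dominance and the minimal tail

The first result covers Gaussian, signed and non-product kernels.

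**Theorem 1.** *Let $\alpha_1\notin\mathbb N$ and $\alpha_2\ge0$. There are laws $F\succeq_{\boldsymbol\alpha}G$, with $C^\infty$ densities vanishing near the axes, and a continuous function $\Lambda>0$ on $(2,\infty)^2$ with the following property. Replace $K(u)K(v)$ in (1) by any bounded integrable function $\mathbb K(u,v)$ with integral one such that*

$$\iint_{|u|>t}|\mathbb K(u,v)|\,du\,dv=o(t^{-\alpha_1-1}),\qquad t\to\infty.$$

*Then, as $h\to(0,0)$, uniformly for $z$ in compact subsets of $(2,\infty)^2$,*

$$P_F^h(z,\boldsymbol\alpha)-P_G^h(z,\boldsymbol\alpha)=h_1^{\alpha_1+1}\big(c_{\alpha_1}(\theta_1)\Lambda(z)+o(1)\big).$$

*In particular, for every small $h$, the ranking is reversed at some poverty lines.*

Let $B_N$ be the B-spline obtained by convolving $N$ copies of $1_{[0,1)}$.

**Theorem 2.**

1. *If $\alpha_1,\alpha_2\in\mathbb N$ and $N>\max(\alpha_1,\alpha_2)$, then $K(u)=B_N(-u)$ respects order $\boldsymbol\alpha$.*
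2. *Otherwise, let $\alpha$ be the smallest non-integer among $\alpha_1,\alpha_2$. Every kernel that respects order $\boldsymbol\alpha$ satisfies*
$$\liminf_{t\to\infty}\;t^{\alpha+1}\int_{|u|>t}K(u)\,du\ \ge\ c_\alpha .$$
*There is a $C^\infty$ kernel that respects order $\boldsymbol\alpha$ and for which the limit exists and equals $c_\alpha$.*

### 2.2. Poverty lines on the mesh

Set
$$\mathcal A=\mathbb N\cup[1,3]\cup[5,7]\cup[9,11]\cup\cdots$$

**Theorem 3.** *A compactly supported kernel that respects order $\boldsymbol\alpha$ on the nodes exists if and only if $\alpha_1,\alpha_2\in\mathcal A$. Otherwise, let $\alpha$ be the smallest of $\alpha_1,\alpha_2$ lying outside $\mathcal A$. Then both assertions of Theorem 2(2) hold for kernels that respect order $\boldsymbol\alpha$ on the nodes, with $c_\alpha$ replaced by $c_\alpha(0)>0$.*

**Corollary 1.** *For any $\boldsymbol\alpha$, let $\theta_j=0$ if $\alpha_j\in\mathcal A$ and $\theta_j=1/2$ otherwise. There is a compactly supported kernel such that $F\succeq_{\boldsymbol\alpha}G$ implies $P_F^h(z,\boldsymbol\alpha)\le P_G^h(z,\boldsymbol\alpha)$ at all lines with these offsets.*

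### 2.3. Bounded supports and general rounding rules

A kernel of bounded support can keep the ranking at all lines if the aversions are slightly increased. The next result gives the least increase.

**Theorem 4.** *Let $\varepsilon_j(R)=(\alpha_j+1)c_{\alpha_j}R^{-\alpha_j-1}$ and $0<\eta<1$. For all large $R$:*

1. *some $C^\infty$ kernel supported in an interval of length $R$ carries order $\boldsymbol\alpha$ to order $\big(\alpha_j+(1+\eta)\varepsilon_j(R)\big)_{j=1,2}$;*
2. *if a kernel supported in an interval of length $R$ carries order $\boldsymbol\alpha$ to order $\boldsymbol\beta\ge\boldsymbol\alpha$, then $\beta_j-\alpha_j\ge(1-\eta)\varepsilon_j(R)$ for $j=1,2$.*

One might hope to do better with boundary corrections or position-dependent kernels. Call *rounding rule* any Markov kernel $Q$ from $[0,\infty)^2$ to $\mathbb N^2$. Let $FQ$ be the law of the rounded observation, and put

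$$T_j(t)=\sup_x\,Q\big(x,\{i:|i_j-x_j|>t\}\big).$$

**Theorem 5.** *If $F\succeq_{\boldsymbol\alpha}G$ always implies $FQ\succeq_{\boldsymbol\alpha}GQ$, then*

$$\limsup_{t\to\infty}t^{\alpha_j+1}T_j(t)\ge c_{\alpha_j},\qquad j=1,2.$$

*There is such a rule for which both limits exist and equal $c_{\alpha_j}$.*

**Remark 1.** The reversals of Theorem 1 are not merely broken ties. For fixed $h$, they persist when $F$ and $G$ are mixed with a small mass at $(1,1)$ and at $(0,0)$ respectively. The dominance is then strict at every $z$.

**Remark 2.** The kernels that we construct vanish on $(0,\infty)$. Some asymmetry is forced, because the sums in (1) start at zero (Lemma 3). We make no claim that these kernels have optimal bias or mean square error.

## 3. Numerical illustration

The numbers below are direct evaluations of formulas.

Consider two populations of three persons. The incomes are $(2,2,2)$ in $F$ and $(\frac34,\frac34,3)$ in $G$, and the second indicator is zero for everyone. For all $t$,

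$$\sqrt{(t-2)_+}\le\tfrac23\sqrt{(t-\tfrac34)_+}+\tfrac13\sqrt{(t-3)_+}.$$

Indeed, after squaring, this reduces to $t\le3$ on $[2,3]$, and to $t-3\le\sqrt{(t-3)(t-3/4)}$ for $t\ge3$. Hence $F\succeq_{(1/2,0)}G$. With the triangular kernel, $h=(1,1)$ and $z=(3,1)$, we nevertheless find

$$P_F^h=\frac1{\sqrt3}\approx0.5774\ >\ P_G^h=\frac16+\frac1{\sqrt6}\approx0.5749.$$

| $\alpha$ | $c_\alpha(0)$ | $c_\alpha(1/2)$ | Lines at which compact support is possible |
|---|---|---|---|
| 1/2 | 0.0662 | −0.0194 | midpoints, not nodes |
| 3/2 | −0.0081 | 0.0052 | nodes, not midpoints |
| 5/2 | −0.0027 | 0.0022 | nodes, not midpoints |
| 7/2 | 0.0014 | −0.0013 | midpoints, not nodes |

**Table 1.** The constants at the nodes and at the midpoints of the mesh.

For $0<\alpha<1$ we have $\partial_\theta^2\zeta(-\alpha,\theta)=-\alpha(1-\alpha)\zeta(2-\alpha,\theta)<0$ on $(0,1)$, so $c_\alpha=c_\alpha(0)$. At $\alpha=1/2$, the least loss of order in Theorem 4 is therefore asymptotic to about $0.099\,R^{-3/2}$.

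## 4. Proofs of the results

Write $\kappa(u)=K(-u)$, $w_h(x)=h^{-1}w(x/h)$, and $g_\gamma(x)=x_+^\gamma/\Gamma(\gamma+1)$ for $\gamma>-1$. Let $I^\varepsilon w=g_{\varepsilon-1}*w$, with $I^0w=w$. Unless stated otherwise, $\alpha>0$ is a non-integer and $p=\alpha+1$.

Let $\mathcal S$ be the set of $C^\infty$ functions on $\mathbb R$ that vanish on $(-\infty,0]$. For $w\in\mathcal S$ put $D^pw=I^{n-p}w^{(n)}$, where $n>p$ is an integer. Then $g_\alpha*D^pw=w$, and $D^p$ commutes with convolution by measures on $[0,\infty)$. Integration by parts gives

$$D^pw(t)=\frac1{\Gamma(-p)}\int_0^tw(u)(t-u)^{-p-1}du\quad\text{if $w$ vanishes near }t.\tag{3}$$

The Riemann sum is convolution with the measure

$$\lambda^h_{\beta,\theta}=h\sum_{k\ge0}g_\beta\big(h(k+\theta)\big)\,\delta_{h(k+\theta)},\qquad\lambda_{\beta,\theta}=\lambda^1_{\beta,\theta}.$$

Put $a_\beta(\theta)=\zeta(-\beta,\theta)/\Gamma(\beta+1)$, which by (2) is jointly continuous in $\beta>0$ and $\theta$. The reflection formula for $\Gamma$ gives

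$$a_\alpha(\theta)/\Gamma(-p)=-p\,c_\alpha(\theta).\tag{4}$$

Fix an integer $N\ge2\alpha+7$ and let $B=B_N$. The next two lemmas are proved in the Appendix. Lemma 1(b) is a uniform version of Navot's expansion.

**Lemma 1.** *The following hold uniformly in $\theta\in[0,1)$ and $\beta\in[\alpha,\alpha+1]$.*

(a) *The function $r=B*(\lambda_{\beta,\theta}-g_\beta)$ vanishes on $(-\infty,0)$ and satisfies $|r(x)|\le C(1+x)^{\beta-N}$ for $x\ge0$. Moreover $\int r=a_\beta(\theta)$.*

(b) *For $\mu\in\mathcal S$ and $A<\infty$, uniformly in $y\le A$, as $h\to0$,*
$$\lambda^h_{\beta,\theta}*\mu(y)=g_\beta*\mu(y)+a_\beta(\theta)h^{\beta+1}\mu(y)+O(h^{\beta+2}).$$

**Lemma 2.** *Let $w\in\mathcal S$ satisfy $w^{(j)}(t)=O(t^{-p-1-j})$ for every $j\ge0$. Then, as $t\to\infty$,*
$$D^pw(t)=\frac{\int w}{\Gamma(-p)}\,t^{-p-1}+O(t^{-p-2}),\qquad(D^pw)'(t)=O(t^{-p-2}).$$

### 4.1. Test populations. Proof of Theorem 1

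A *test function* is $\mu=D^p\psi$, where $\psi\ge0$ is smooth with compact support in $(0,\infty)$. It vanishes near zero and is $O(t^{-p-1})$. Its integral is zero, since $\int_0^t\mu=D^{p-1}\psi(t)\to0$ by (3).

Choose a smooth integrable $\rho\ge|\mu|$ vanishing near zero. Let $F_1$ and $G_1$ have densities proportional to $\rho$ and $\rho+\mu$. Then $G_1-F_1$ is a positive multiple of $\mu$. Since $g_\alpha*\mu=\psi\ge0$, the law $F_1$ dominates $G_1$ at order $\alpha$. Consequently $F_1\otimes\omega\succeq_{(\alpha,\alpha_2)}G_1\otimes\omega$ for every law $\omega$ on $[0,\infty)$.

To prove Theorem 1, take $\alpha=\alpha_1$, let $\psi$ be a smooth probability density supported in $[1,2]$, and let $\omega$ have density $\psi$. Up to a positive continuous factor depending only on $z$, the difference $P_G^h-P_F^h$ equals

$$\iint\mathbb K(-u,-v)\,S_1(h_1u)\,S_2(h_2v)\,du\,dv,\tag{5}$$

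where

$$S_1(s)=h_1\sum_{i\ge0}g_{\alpha}(z_1-ih_1)\mu(ih_1-s),\qquad S_2(s)=h_2\sum_{j\ge0}g_{\alpha_2}(z_2-jh_2)\psi(jh_2-s).$$

Both sums are uniformly bounded, and $S_2(h_2v)\to g_{\alpha_2}*\psi(z_2)>0$ for each $v$.

Take $\delta\in(0,1)$ with $z_1-\delta>2$ on the compact set considered. The region $|h_1u|>\delta$ contributes $o(h_1^p)$ to (5). For $|s|\le\delta$, terms with $i<0$ would vanish in $S_1$, and $\psi(z_1-s)=0$. Thus Lemma 1(b) gives

$$S_1(s)=\lambda^{h_1}_{\alpha,\theta_1}*\mu(z_1-s)=a_\alpha(\theta_1)h_1^p\mu(z_1-s)+O(h_1^{p+1}).$$

By dominated convergence, (5) equals $h_1^p\big(a_\alpha(\theta_1)\mu(z_1)\,g_{\alpha_2}*\psi(z_2)+o(1)\big)$. Finally, by (3) and (4),

$$a_\alpha(\theta_1)\mu(z_1)=-p\,c_\alpha(\theta_1)\int\psi(x)(z_1-x)^{-p-1}dx.\qquad\square$$

### 4.2. Necessary conditions

**Lemma 3.** *Suppose that $K$ carries order $\boldsymbol\alpha$ to order $\boldsymbol\beta$ at all lines with given offsets $(\theta,\theta_2)$, and that $\alpha=\alpha_1\notin\mathbb N$. Then $\kappa=0$ a.e. on $(-\infty,-1)$. Moreover, with $\beta=\beta_1$,*

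$$\lambda^h_{\beta,\theta}*\kappa_h*\mu(z)\ge0\tag{6}$$

*for every test function $\mu$ and all $h,z>0$ with $\{z/h\}=\theta$.*

*Proof.* Choose $y\ge0$ and $j\in\mathbb N$ with $K(y-j)>0$, and take $h_2=1$ and $z_2>j$. For laws $F_1\otimes\delta_y$, expression (1) is a fixed positive multiple of its one-dimensional version. So the one-dimensional estimator keeps the ranking.

Apply this to $\delta_{x+1}$, which dominates $\delta_x$, with $h=1$ and $z\to\infty$. Monotone convergence gives $S(x+1)\le S(x)$ for $x\ge0$, where $S(x)=\sum_{i\ge0}K(x-i)$ is finite a.e. Since $S(x+1)=S(x)+K(x+1)$, the first assertion follows.

For the pair of laws associated with $\mu$, we obtain

$$h\sum_{i\ge0}g_\beta(z-ih)\,(\kappa_h*\mu)(ih)\ge0.$$

By the first assertion, terms with $i<0$ vanish. The sum may therefore be taken over $\mathbb Z$, which gives (6). $\square$

**Lemma 4.** *Let $\kappa$ be a probability density with $\int_{-\infty}^{-t}\kappa=O(t^{-p})$. Suppose that (6) holds with $\beta=\alpha$, for every test function and all $h,z>0$ with $\{z/h\}=\theta$. Then*
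$$\liminf_{t\to\infty}t^p\int_t^\infty\kappa\ \ge\ c_\alpha(\theta).$$

*Proof.* Let $0\le\psi\le1$ have compact support in $(0,b)$. Put $\mu=D^p\psi$ and $W=\lambda^h_{\alpha,\theta}*\mu$. Choose $z\in[b+1,b+1+h)$ with offset $\theta$. Then

$$\int\kappa(u)W(z-hu)\,du\ge0.$$

Fix $A>1$. Since $|\mu(t)|\le C(1+t)^{-p-1}$, we have $|W(y)|\le Cg_\alpha(y)$ uniformly in $h\le1$. The region $hu<-A$ thus contributes at most

$$C'\int_{u<-A/h}|hu|^\alpha\kappa(u)\,du\le C''h^p/A.$$

On the remaining region we use Lemma 1(b) and the bound $\psi(z-hu)\le1_{\{hu>1\}}$. By dominated convergence,

$$0\le\int_{1/h}^\infty\kappa+h^p\big(a_\alpha(\theta)\mu(b+1)+C''/A+o(1)\big).$$

Let $h\to0$ and then $A\to\infty$. By (3) and (4), the lower limit in the statement is at least

$$p\,c_\alpha(\theta)\int\psi(x)(b+1-x)^{-p-1}dx.$$

As $\psi\uparrow1_{(0,b)}$ and $b\to\infty$, the integral tends to $1/p$. $\square$

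### 4.3. Construction of the kernels

For arbitrary $0\le\alpha\le\beta$, say that a kernel $\kappa$ vanishing on $(-\infty,0)$ has property $\mathbf R(\alpha,\beta,\theta)$ if

$$\lambda_{\beta,\theta}*\kappa=\nu*g_\alpha$$

everywhere, for some positive locally finite measure $\nu$ on $[0,\infty)$. This property is kept when $\kappa$ is convolved with a probability density on $[0,\infty)$.

**Lemma 5.** (a) *Let $\kappa_j$ have property $\mathbf R(\alpha_j,\beta_j,\theta_j)$ for $j=1,2$, and use $K_j(u)=\kappa_j(-u)$ in coordinate $j$ of (1). Then $F\succeq_{\boldsymbol\alpha}G$ implies $P_F^h(z,\boldsymbol\beta)\le P_G^h(z,\boldsymbol\beta)$ at all lines with offsets $(\theta_1,\theta_2)$.*

(b) *For $m\in\mathbb N$, the spline $B_{m+1}$ has property $\mathbf R(m,m,\theta)$ for every $\theta$.*

*Proof.* (a) By rescaling, assume $h=(1,1)$. For $x\ge0$,

$$\sum_{i\ge0}g_{\beta_j}(z_j-i)K_j(x-i)=\lambda_{\beta_j,\theta_j}*\kappa_j(z_j-x)=\int g_{\alpha_j}(z_j-v-x)\,\nu_j(dv).$$

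Hence $P_G^h-P_F^h$ is a positive multiple of $\iint\Delta(z_1-v_1,z_2-v_2)\,\nu_1(dv_1)\,\nu_2(dv_2)$, where

$$\Delta(t_1,t_2)=\int g_{\alpha_1}(t_1-x)g_{\alpha_2}(t_2-y)\,d(G-F).$$

By dominance and right continuity, $\Delta\ge0$ everywhere.

(b) Let $\nabla w=w-w(\cdot-1)$. Since $B_{m+1}=\nabla^{m+1}g_m$, we have

$$\lambda_{m,\theta}*B_{m+1}=(\nabla^{m+1}\lambda_{m,\theta})*g_m,\qquad\nabla^{m+1}\lambda_{m,\theta}=\sum_kB_{m+1}(k+\theta)\delta_{k+\theta}\ge0.\qquad\square$$

We return to non-integer $\alpha$. We look for kernels $\kappa=B*\sigma_L$, where $\sigma$ is a probability density satisfying the assumptions of Lemma 2 and $L\ge1$. For $\beta=\alpha+\varepsilon$ with $0\le\varepsilon\le1$, put

$$\nu=\lambda_{\beta,\theta}*B*D^p(\sigma_L).$$

Then $\lambda_{\beta,\theta}*\kappa=\nu*g_\alpha$, so it suffices to prove $\nu\ge0$.

**Lemma 6.** *If $D^p\sigma\ge0$ on $[0,t_0]$, then $\nu\ge0$ on $[0,Lt_0]$. For all $t\ge0$,*

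$$L\nu(Lt)=L^\varepsilon\int B(u)\,I^\varepsilon\sigma\Big(t-\frac uL\Big)du+L^{-p}\Big[a_\beta(\theta)D^p\sigma(t)+O\Big(\frac{\|\sigma\|}{L(1+t)^{p+2}}\Big)\Big].\tag{7}$$

*Here $\|\sigma\|=\sup_t(1+|t|)^{p+2}|(D^p\sigma)'(t)|$, and the implied constant depends only on $\alpha$ and $N$.*

*Proof.* The first assertion holds because $\lambda_{\beta,\theta}*B$ is nonnegative and supported in $[0,\infty)$.

For the second, $\lambda_{\beta,\theta}*B=g_\beta*B+r$ gives

$$\nu=B*I^\varepsilon(\sigma_L)+r*D^p(\sigma_L).$$

With $V=D^p\sigma$, the last term at $Lt$ is $L^{-p-1}\int r(u)V(t-u/L)\,du$. By the mean value theorem,

$$|V(t-u/L)-V(t)|\le\|\sigma\|\,L^{-1}(1+u)^{p+3}(1+t)^{-p-2}.$$

Lemma 1(a) concludes the proof, since $N>\beta+p+4$. $\square$

Call *bump* a $C^\infty$ probability density $\phi$ that is positive on $(0,1)$, zero elsewhere, and proportional to $e^{-1/t}$ near $0^+$. Each derivative of $e^{-1/t}$ is positive for small $t>0$. Hence there is $t_0\in(0,\frac12)$ with $D^p\phi\ge0$ on $[0,t_0]$. By (3), (4) and continuity,

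$$a_\alpha(\theta)D^p\phi(t)=-p\,c_\alpha(\theta)H(t)\quad(t\ge1),\qquad H(t)=\int_0^1\phi(u)(t-u)^{-p-1}du.\tag{8}$$

Note that $t^{-p-1}\le H(t)\le H(1)t^{-p-1}$ for $t\ge1$. We can make $H(1)$ as close to one as we wish, by mixing a bump with a smooth density concentrated near zero.

**Lemma 7.**

(a) *If $c_\alpha(\theta)<0$, then $B*\phi_L$ has property $\mathbf R(\alpha,\alpha,\theta)$ for large $L$.*

(b) *For every $c>0$ there is a $C^\infty$ kernel $\kappa$, with $\kappa(x)\sim pc\,x^{-p-1}$ as $x\to+\infty$, that has property $\mathbf R(\alpha,\alpha,\theta)$ for all $\theta$ such that $c_\alpha(\theta)\le c$.*

(c) *Let $\gamma>1$ and $\varepsilon=\gamma p\,c_\alpha(L+N)^{-p}$. If $H(1)$ is close enough to one, then for large $L$ the kernel $B*\phi_L$ has property $\mathbf R(\alpha,\alpha+\varepsilon,\theta)$ for all $\theta$.*

*Proof.* In all three cases we shall have $D^p\sigma\ge0$ on $[0,t_0]$, so that $\nu(Lt)\ge0$ there. On any fixed interval $[t_0,t_1]\subset(0,1)$, the right side of (7) will converge to $\phi(t)>0$ as $L\to\infty$, uniformly in $t$ and $\theta$. In case (c) this uses $L^\varepsilon\to1$ and $I^\varepsilon\phi=I^{1+\varepsilon}\phi'\to\phi$. It remains to treat $t\ge t_1$, for a suitable $t_1<1$.

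(a) Take $\sigma=\phi$ and $\varepsilon=0$. By (8) and continuity, there are $t_1<1$ and $c'>0$ such that $a_\alpha(\theta)D^p\phi(t)\ge c't^{-p-1}$ for $t\ge t_1$. For large $L$ this exceeds the error term in (7), while the first term of (7) is nonnegative.

(b) Take $\varepsilon=0$ and $t_1=2/3$. By Lemma 2 and (4), there is a constant $C_\phi$ such that, for all $\theta$ and all $t\ge t_1$,

$$|a_\alpha(\theta)D^p\phi(t)+p\,c_\alpha(\theta)t^{-p-1}|\le C_\phi t^{-p-2}.$$

Choose a smooth $\chi\ge0$ that vanishes on $(-\infty,t_0]$ and satisfies

$$\chi(t)=pc\,t^{-p-1}+(2C_\phi+2)\,t^{-p-3/2},\qquad t\ge\tfrac12.$$

Let $m=\int\chi$ and

$$\sigma=(1-mL^{-p})\phi+L^{-p}\chi.$$

For large $L$ this is a probability density, $D^p\sigma\ge0$ on $[0,t_0]$, and $\|\sigma\|$ stays bounded. Applying Lemma 2 also to $\chi$, we see that for $t\ge t_1$ the bracket in (7) is at least

$$-p\,c_\alpha(\theta)t^{-p-1}-(C_\phi+o(1))t^{-p-2}.$$

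Since $\chi$ decreases on $[\frac12,\infty)$, the first term of (7) is at least $L^{-p}\chi(t)$ once $L\ge6N$. Thus, when $c_\alpha(\theta)\le c$ and $L$ is large,

$$L^{p+1}\nu(Lt)\ge(2C_\phi+2)t^{-p-3/2}-(C_\phi+o(1))t^{-p-2}>0,\qquad t\ge\tfrac23.$$

Fix such an $L$. Then $\sigma_L(x)\sim pc\,x^{-p-1}$, and the same holds for $\kappa=B*\sigma_L$.

(c) Take $\sigma=\phi$. Choose $\eta\in(0,1)$ with $\gamma(1-\eta)^2>1+2\eta$, and suppose $H(1)\le1+\eta$. By (8) and continuity, there is $t_1<1$ such that $t_1^p\ge1-\eta$, $\int_0^{t_1}\phi>1-\eta$, and

$$a_\alpha(\theta)D^p\phi(t)\ge-(1+2\eta)p\,c_\alpha t^{-p-1}\qquad\text{for all }\theta\text{ and all }t\ge t_1.$$

Since $a_\beta\to a_\alpha$ uniformly, the bracket in (7) is at least $-\big((1+2\eta)p\,c_\alpha+o(1)\big)t^{-p-1}$.

For $0<\varepsilon\le1$ we have $1/\Gamma(\varepsilon)\ge\varepsilon$, whence $I^\varepsilon\phi(s)\ge\varepsilon s^{\varepsilon-1}\int_0^s\phi$. For large $L$ and $t\ge t_1$, the first term of (7) is therefore at least

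$$(1-\eta)\,\varepsilon\,(Lt)^\varepsilon t^{-1}\ge(1-\eta)^2\varepsilon\,t^{-p-1}.$$

As $\varepsilon\sim\gamma p\,c_\alpha L^{-p}$, the choice of $\eta$ makes (7) positive. $\square$

### 4.4. Proof of Theorems 2 and 3 and of Corollary 1

Theorem 2(1) follows from Lemma 5. The lower bound in Theorem 2(2) follows from Lemmas 3 and 4, with $\theta$ maximizing $c_\alpha(\theta)$.

To attain it, choose a kernel $\kappa_j$ for each coordinate. Use Lemma 5(b) if $\alpha_j\in\mathbb N$, and Lemma 7(b) with $c=c_{\alpha_j}$ otherwise. If $\alpha_1=\alpha_2$, take $\kappa=\kappa_1$. If not, take $\kappa=\kappa_1*\kappa_2$, which has both properties $\mathbf R$. By Lemma 5(a), $K(u)=\kappa(-u)$ respects order $\boldsymbol\alpha$.

In the convolution, one factor has tail asymptotic to $c_\alpha t^{-p}$ and the other has tail $o(t^{-p})$. For nonnegative random variables $U,V$ and $0<\delta<1$,

$$\mathbb P(U>t)\le\mathbb P(U+V>t)\le\mathbb P(U>(1-\delta)t)+\mathbb P(V>\delta t).$$

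Hence $\int_t^\infty\kappa\sim c_\alpha t^{-p}$, which proves Theorem 2.

Next, (2) gives

$$c_\alpha(0)=\frac{4\Gamma(p)\zeta(p)}{\pi(2\pi)^p}\sin^2\Big(\frac{\pi\alpha}2\Big)\cos\Big(\frac{\pi\alpha}2\Big),\qquad c_\alpha(\tfrac12)=(2^{-\alpha}-1)\,c_\alpha(0).$$

For non-integer $\alpha$, it follows that $c_\alpha(0)<0$ if $\alpha\in\mathcal A$. If $\alpha\notin\mathcal A$, then $c_\alpha(0)>0>c_\alpha(\frac12)$.

For Theorem 3, choose $\kappa_j$ as follows:

- by Lemma 5(b), if $\alpha_j\in\mathbb N$;
- by Lemma 7(a) with $\theta=0$, if $\alpha_j\in\mathcal A\setminus\mathbb N$;
- by Lemma 7(b) with $c=c_{\alpha_j}(0)$, if $\alpha_j\notin\mathcal A$.

The first two choices have compact support. Combining $\kappa_1$ and $\kappa_2$ as above gives both existence statements. Lemmas 3 and 4 with $\theta=0$ give the lower bound, which excludes compact support outside $\mathcal A^2$. For Corollary 1, replace the third choice by Lemma 7(a) with $\theta=1/2$. $\square$

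### 4.5. Proof of Theorem 4

For part 1, take $N\ge2\max_j\alpha_j+7$, $L=R-N$, and one bump for which $H(1)$ is close to one in each non-integer coordinate. The kernel $B*\phi_L$ is supported in $[0,R]$. Apply Lemma 7(c) with $\gamma=1+\eta$ in the non-integer coordinates and Lemma 5(b) in the others, and conclude by Lemma 5(a).

For part 2, we may assume that $\alpha=\alpha_1\notin\mathbb N$. Put $h=1/R$ and $\varepsilon=\beta_1-\alpha$, and suppose that $0\le\varepsilon<(1-\eta)p\,c_\alpha h^p$. By Lemma 3, $\kappa_h$ vanishes a.e. outside an interval $[s_0,s_0+1]$ with $s_0\ge-h$.

Choose $\delta>0$ with $(1-\eta)(1+3\delta)^p<1$, a smooth probability density $\psi$ supported in $[\delta,2\delta]$, and $\theta$ with $c_\alpha(\theta)=c_\alpha$. Put $\mu=D^p\psi$ and $W=\lambda^h_{\beta_1,\theta}*\mu$. Take $z\in[s_0+1+3\delta,\,s_0+1+3\delta+h)$ with offset $\theta$. By (6), the $\kappa_h$-average of $W(z-s)$ is nonnegative. In this average, $y=z-s$ lies in $[3\delta,1+3\delta+h]$.

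For such $y$, Lemma 1(b) gives

$$W(y)=I^\varepsilon\psi(y)+a_{\beta_1}(\theta)h^{p+\varepsilon}\mu(y)+O(h^{p+1}).$$

We have $h^\varepsilon\to1$ and $I^\varepsilon\psi(y)=\varepsilon(1+o(1))\int\psi(x)(y-x)^{-1}dx$. With (3) and (4), this yields

$$W(y)\le p\,c_\alpha h^p\Big(\int\psi(x)\,\frac{(1-\eta)(y-x)^p-1}{(y-x)^{p+1}}\,dx+o(1)\Big),$$

where $o(1)$ is uniform in $y$, $\varepsilon$ and $K$. For $h\le\delta$ we have $\delta\le y-x\le1+3\delta$. So $W(y)<0$ throughout the interval when $R$ is large, a contradiction. $\square$

### 4.6. Proof of Theorem 5

For attainment, take $Q(x,\{i\})=\kappa_1(i_1-x_1)\kappa_2(i_2-x_2)$, with the kernels $\kappa_j$ used for Theorem 2. This is a rounding rule, because each $\kappa_j$ is a mixture of translates of a B-spline, and the integer translates of a B-spline sum to one. It preserves dominance by Lemma 5(a). Its tails are as stated by Lemma 7(b), or vanish for large $t$ in an integer coordinate.

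For the lower bound, let $\alpha=\alpha_1\notin\mathbb N$. Apply $Q$ to laws $F_1\otimes\delta_0$ and let $z_2\to\infty$. This gives a one-dimensional rule, written $Q(x,i)$, that preserves dominance of order $\alpha$ and has tail $T\le T_1$. We may assume $T(t)=O(t^{-p})$, since otherwise there is nothing to prove. We average this rule over translations to obtain a kernel.

Put $q(i,u)=Q(i-u,i)$ when $i\ge0$ and $u\le i$, and $q(i,u)=0$ otherwise. The functions

$$\kappa^{(n)}(u)=\frac1n\sum_{j=1}^nq(j,u)$$

take values in $[0,1]$. Along a subsequence, they converge weak-$*$ in $L^\infty$ to some $\kappa\ge0$. The substitution $x=j-u$ shows that, for $0<t<t'$,

$$\int_{t<|u|\le t'}\kappa^{(n)}\le\frac{n+t'}{n}T(t),\qquad\frac{n-2t-1}{n}\big(1-T(t)\big)\le\int_{|u|\le t}\kappa^{(n)}\le\frac{n+t}{n}.$$

Therefore $\kappa$ is a probability density and $\int_{|u|>t}\kappa\le T(t)$.

Let $\mu$ be a test function and let $z>0$ have fractional part $\theta$. Apply the hypothesis to the test function $\mu(\cdot-j)$ at the line $z+j$. This gives

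$$0\le\sum_{i\in\mathbb Z}g_\alpha(z-i)\int q(i+j,u)\,\mu(i-u)\,du.\tag{9}$$

Average over $1\le j\le n$. For fixed $i$, the average of $q(i+j,\cdot)$ differs from $\kappa^{(n)}$ by at most $2|i|/n$. So the $i$th term converges along the subsequence to $g_\alpha(z-i)\,\kappa*\mu(i)$.

Only the terms with $i\le z$ are nonzero. Those with $i<-M$ have total absolute value at most

$$\|\mu\|_1\,\sup_x\sum_{|k-x|>M}g_\alpha(z+|k-x|)\,Q(x,k)=O(1/M),$$

uniformly in $j$. We may thus pass to the limit in (9), and obtain $\lambda_{\alpha,\theta}*\kappa*\mu(z)\ge0$. The class of test functions is invariant under dilation, so (6) holds with $\beta=\alpha$ for every $h$ and $\theta$. Lemma 4 gives $\liminf t^pT(t)\ge c_\alpha$. $\square$

## 5. Appendix: Riemann sums of fractional integrals

**Proof of Lemma 1.** (a) The Fourier transform of $B$ vanishes to order $N$ at the nonzero multiples of $2\pi$. Poisson's formula then gives the classical identity

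$$\sum_{k\in\mathbb Z}q(k+\theta)B(x-k-\theta)=\int q(y)B(x-y)\,dy$$

for polynomials $q$ of degree less than $N$. For $x\ge2N$, apply it to the Taylor polynomial of $g_\beta$ at $x$. The remainder on $[x-N,x]$ is $O(x^{\beta-N})$, so $r(x)=O(x^{\beta-N})$. On $[0,2N]$, $r$ is clearly bounded.

For $s>0$, Poisson's formula applied to $g_\beta(y)e^{-sy}$ gives

$$\int e^{-sx}r(x)\,dx=\Big(\frac{1-e^{-s}}s\Big)^N\sum_{m\ne0}\frac{e^{2\pi\mathrm im\theta}}{(s+2\pi\mathrm im)^{\beta+1}}.$$

The series converges uniformly as $s\downarrow0$, and by (2) its limit is $a_\beta(\theta)$.

(b) All estimates are on $(-\infty,A]$. Let $Uw=w-B_h*w$. This operator commutes with differentiation and satisfies $\sup|Uw|\le Nh\sup|w'|$. Hence $U^j\mu=O(h^j)$.

Fix an integer $M\ge\alpha+3$ and put $\tilde\mu=\sum_{j=0}^{M-1}U^j\mu$. Then $\tilde\mu=\mu+O(h)$ and $\mu=B_h*\tilde\mu+U^M\mu$. By scaling, $B_h*(\lambda^h_{\beta,\theta}-g_\beta)=h^{\beta+1}r_h$. Since $\lambda^h_{\beta,\theta}$ and $g_\beta$ have bounded mass on $[0,A]$, we get

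$$(\lambda^h_{\beta,\theta}-g_\beta)*\mu=h^{\beta+1}\,r_h*\tilde\mu+O(h^M).$$

Finally, $r_h*\tilde\mu=a_\beta(\theta)\mu+O(h)$, because $\mu$ is Lipschitz on $(-\infty,A]$ and $|r|$ has a finite first moment. $\square$

**Proof of Lemma 2.** Let $\xi$ be smooth, equal to one on $(-\infty,\frac14]$ and to zero on $[\frac12,\infty)$. For large $t$, write $w=w_1+w_2$ with $w_1(u)=w(u)\xi(u/t)$.

Since $p>1$, the function $|w|$ has a finite first moment, and $\int_{t/4}^\infty|w|=O(t^{-p})$. Formula (3) therefore gives

$$D^pw_1(t)=\frac{\int w}{\Gamma(-p)}\,t^{-p-1}+O(t^{-p-2}).$$

On $[0,t]$ we have $w_2^{(n)}=O(t^{-p-1-n})$. Hence $D^pw_2(t)=O(t^{-2p-1})$, which is $O(t^{-p-2})$. The same decomposition applied to $(D^pw)'=D^{p+1}w$ gives the second estimate. $\square$
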